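# A limit law for the running time of ART3 as the feasible region collapses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In radiation therapy planning, dose bounds are often tightened until they can barely be met, and the finitely convergent algorithms ART3 and ART3+ then slow down. Consider a fixed system of interval linear inequalities whose bounds depend affinely on $\varepsilon$, and whose feasible region loses its interior at $\varepsilon=0$ while the intervals keep positive length. We show that, as $\varepsilon\to0$, ART3 reduces to a fixed orthogonal map superimposed on a slow projected gradient flow. The map is the product of the reflections for a set of constraints that does not depend on the starting point. As $\varepsilon\downarrow0$, the number of sweeps multiplied by $\varepsilon$ converges to a hitting time of the flow. For negative $\varepsilon$ the drift is reversed, and it carries the iterates away from the nearly feasible points. For ART3+ we prove bounds of order $1/\varepsilon$ under additional assumptions. We also give planar problems with $K$ constraints on which its speed-up over ART3, counted in constraint tests, tends to any prescribed value between $2K/(2K+3)$ and $K/3$.

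*Keywords:* Linear feasibility problem; Algebraic reconstruction techniques; Reflection method; Projected gradient flow

## 1. Introduction

A treatment plan in intensity-modulated radiation therapy has to keep the dose in each pixel, and the intensity of each beamlet, within a prescribed interval. The algorithm ART3 finds such a plan by cycling through the constraints, and ART3+ saves work by setting satisfied constraints aside for a while [1,2]. Both stop after finitely many steps if the feasible region is full dimensional.

In Table 2 of [1], Herman and Chen lower the dose allowed in an organ at risk from 4.5 to 4.2. The running time of ART3 grows sixteenfold, and its ratio to that of ART3+ grows from 1.69 to 3.17. We ask how such a table continues. By what law does the running time diverge, which constraints keep being violated, and what happens just past the last feasible bound?

Let $a_1,\dots,a_K$ be unit vectors that span $\mathbb R^I$. (This loses no generality: constraints can be rescaled, and the component orthogonal to all the $a_k$ never changes.) Given real numbers $\underline p_k<\bar p_k$, $\underline c_k$ and $\bar c_k$, define

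$$L_k(\varepsilon)=\{x\mid \underline p_k-\varepsilon\underline c_k\le\langle a_k,x\rangle\le\bar p_k+\varepsilon\bar c_k\},\qquad L(\varepsilon)=\bigcap_{k=1}^K L_k(\varepsilon).\tag{1}$$

We assume throughout that $\varepsilon=0$ is a *threshold*: $L(0)$ is nonempty but not full dimensional, and $L(\varepsilon)$ is full dimensional for some $\varepsilon>0$. By convexity, $L(\varepsilon)$ is then full dimensional for all small $\varepsilon>0$ and empty for $\varepsilon<0$. Arithmetic is exact.

**Task:** Describe the behavior of the algorithms, from a fixed starting point, as $\varepsilon\to0$.

Our main result, Theorem 3, does this for ART3, for every such system and every starting point. No nondegeneracy is assumed. Unless ART3 happens to solve the problem with $\varepsilon=0$, the number of sweeps is asymptotic to $\tau/\varepsilon$, with a constant $\tau>0$ that we identify.

The closest earlier result is that of Motzkin and Schoenberg [3]. They reflect in the most violated inequality and show that, if the solution set has no interior, a nonterminating run ends up on a sphere around its affine hull. Theorem 2 determines the corresponding limiting motion for cyclic control. Convergence estimates for relaxation methods are given in [4,5], and slow examples in [6]. Finite convergence under general controls is treated in [7–9]. These works do not give the asymptotic number of steps for a collapsing family.

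A flow limit for strongly underrelaxed sweeps is proved in [10]. There the individual steps tend to zero, whereas here they do not. Slow phases of first-order conic solvers are related to nearby limiting problems in [11]. Our tools include Tucker's theorem [12] and two ideas from the theory of contraction semigroups: they act isometrically on limit sets [13], and their orbits can be compared through variational inequalities [14].

Section 2 recalls the algorithms. Section 3 treats $\varepsilon=0$, and Section 4 proves the limit law. ART3+ is compared with ART3 in Section 5, and Section 6 concludes.

## 2. The algorithms

### 2.1. The iterative steps

We always take $|\varepsilon|$ small. The letter $C$ denotes constants that may depend on the system and the starting point, but not on $\varepsilon$. We write $B(z,r)$ for a closed ball and $d(x,X)$ for the distance to a set.

Let $\pi_k$ and $\omega_k$ be the midpoint and the length of the $k$th interval in (1). Put

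$$\psi_k(s)=\pi_k+\operatorname{sgn}(s-\pi_k)\max\{0,\min\{|s-\pi_k|,\ \omega_k-|s-\pi_k|\}\},$$

$$U_\varepsilon(x,k)=x+\big(\psi_k(\langle a_k,x\rangle)-\langle a_k,x\rangle\big)a_k .$$

This is the operator of [1]. It fixes the points of $L_k(\varepsilon)$. A point outside, at distance at most $\omega_k/2$, is reflected in the nearer bounding hyperplane. Any other point is projected onto the central hyperplane.

A *step* replaces $x$ by $U_\varepsilon(x,k)$ and costs one *test* of a constraint. A step that changes $x$ is a *move*. The *length* of a sequence of steps is the total distance traveled. Estimates such as the following are standard; compare [9, Lemma 3.2].

**Lemma 1.** *The map $U_\varepsilon(\cdot,k)$ is nonexpansive, and $\|U_\varepsilon(x,k)-U_0(x,k)\|\le C|\varepsilon|$ for all $x$. If $r\ge0$, $B(z,r)\subseteq L_k(\varepsilon)$ and $x'=U_\varepsilon(x,k)$, then*

$$\|x'-z\|^2\le\|x-z\|^2-2r\|x'-x\|.\tag{2}$$

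**Proof.** The function $\psi_k$ is continuous, has successive slopes $0,-1,1,-1,0$, and is Lipschitz in $(\pi_k,\omega_k)$. This gives the first two claims. For a move, $x'-x$ points toward the slab along its normal, and $(x+x')/2$ lies on or outside the violated bounding hyperplane. Hence (2) follows from

$$\|x-z\|^2-\|x'-z\|^2=2\langle x'-x,\ z-(x+x')/2\rangle.\qquad\square\tag{3}$$

We also use Hoffman's bound [15]. There is an $H\ge1$, depending only on the $a_k$, such that the distance to any nonempty intersection of slabs with normals among the $a_k$ is at most $H$ times the largest distance to one of those slabs. In particular, $L(\varepsilon)$ lies within $C\varepsilon$ of $L(0)$ for $\varepsilon>0$.

For a set $S$ of indices, let $L_S(\varepsilon)=\bigcap_{k\in S}L_k(\varepsilon)$. A sequence of steps that uses every index of $S$ visits each of these slabs. If it starts at $x$ and has length $\Lambda$, then, for $\varepsilon\ge0$,

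$$d(x,L_S(\varepsilon))\le H\Lambda.\tag{4}$$

### 2.2. ART3

A *sweep* performs the steps $k=1,\dots,K$ in this order. We denote the resulting nonexpansive map by $T_\varepsilon$. ART3 starts at $x_0$ and repeats sweeps until one of them contains no move. We write $N(\varepsilon)$ for the number of sweeps, and $x_n=T_\varepsilon^nx_0$ for all $n\ge0$.

The $x_n$ are bounded uniformly in $n$ and $\varepsilon$. Indeed, $T_\varepsilon$ differs by a uniformly bounded amount from the product of the orthogonal projections onto the subspaces $a_k^\perp$. That product has norm less than 1, because the $a_k$ span $\mathbb R^I$.

### 2.3. ART3+

ART3+ works in *rounds*. A round begins with the list $S=(1,\dots,K)$ and makes *passes* through $S$ until $S$ is empty. A pass performs one step for each listed index, and deletes the index if the step is not a move. The algorithm stops after a round without moves.

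## 3. ART3 at the threshold

Let $E$ be the set of those $k$ for which $L(0)$ lies in a bounding hyperplane of $L_k(0)$. Changing the sign of $a_k$ if necessary, we assume that it is the lower one. We place the origin at a relative interior point of $L(0)$. Then $\underline p_k=0$ for $k\in E$, and $\underline p_k<0<\bar p_k$ for $k\notin E$.

Consider the following linear system in $v\in\mathbb R^I$ and $\mu\in\mathbb R^E$:

$$\mu\ge0,\qquad\sum_{j\in E}\mu_ja_j=0,\qquad m_k:=\langle a_k,v\rangle+\frac12\sum_{j\in E}\operatorname{sgn}(k-j)\langle a_k,a_j\rangle\mu_j\ge0\quad(k\in E).\tag{5}$$

The *core* $F$ is the set of those $k\in E$ for which $\mu_k>0$ in some solution of (5). It depends only on the normals indexed by $E$ and on their order, and it can be found by linear programming.

Let $R_kx=x-2\langle a_k,x\rangle a_k$. Starting from the identity $Q_0$, put $Q_k=R_kQ_{k-1}$ for $k\in F$ and $Q_k=Q_{k-1}$ for $k\notin F$. Write $Q=Q_K$. Let $J_k=[-\bar p_k/2,0]$ for $k\in F$ and $J_k=[\underline p_k,\bar p_k]$ for $k\notin F$, and define

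$$P=\{x\mid\langle a_k,Q_{k-1}x\rangle\in J_k\text{ for all }k\},\qquad M=\{x\mid Q^nx\in P\text{ for all }n\ge0\}.$$

At $\varepsilon=0$, a sweep from $x\in P$ passes through the points $Q_kx$. Thus $T_0=Q$ on $P$. The closure $G$ of $\{Q^n\mid n\ge0\}$ is a compact group, and each of its elements maps $M$ onto $M$.

**Theorem 2.** *The core is nonempty. The set $M$ is compact and convex, contains $L(0)$, and has an interior point $v$ with $Qv=v$. For every $x_0$, the limit*

$$y=\lim_{n\to\infty}Q^{-n}T_0^nx_0\tag{6}$$

*exists and belongs to $M$. It belongs to $L(0)$ if, and only if, ART3 stops for $\varepsilon=0$.*

**Proof.** Tucker's theorem [12] says that for every real skew-symmetric matrix $W$ there is a $z\ge0$ with $Wz\ge0$ and $z+Wz>0$. Write $m=Av+\Sigma\mu$ in (5), where $A$ has the rows $a_k$, $k\in E$, and $\Sigma$ is skew-symmetric. Apply the theorem to

$$W=\begin{pmatrix}\Sigma&A&-A\\-A^T&0&0\\A^T&0&0\end{pmatrix},\qquad z=(\mu,v^+,v^-).$$

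With $v=v^+-v^-$ we obtain a solution of (5) such that $\mu+m>0$. For any solution $(v',\mu')$, skew-symmetry gives $\langle\mu,m'\rangle+\langle\mu',m\rangle=0$, and so $\mu_k'm_k=0$ for all $k\in E$. Therefore

$$\mu_k>0=m_k\quad(k\in F),\qquad m_k>0=\mu_k\quad(k\in E\setminus F).\tag{7}$$

If $F$ were empty, then $\langle a_k,v\rangle>0$ for all $k\in E$. A small positive multiple of $v$ would then be interior to $L(0)$, which is impossible.

Put $v^k=v+\sum_{j\in F,\,j\le k}\mu_ja_j$. Since $\sum_j\mu_j\langle a_k,a_j\rangle=0$, we have

$$\langle a_k,v^{k-1}\rangle=m_k-\mu_k/2\qquad(k\in E).$$

By (7) and induction, $v^k=Q_kv$. In particular, $Qv=v$. After scaling $(v,\mu)$ by a small positive factor, every $\langle a_k,Q_{k-1}v\rangle$ is interior to $J_k$. Hence some ball $B(v,\beta)$ with $\beta>0$ lies in $P$. This ball is invariant under $Q$, so it lies in $M$.

Every $Q_k$ fixes the points of $L(0)$, so $L(0)\subseteq M$. Clearly $M$ is closed and convex. It is bounded because the vectors $Q_{k-1}^Ta_k\in a_k+\operatorname{span}\{a_1,\dots,a_{k-1}\}$ span $\mathbb R^I$.

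We next show that

$$\|T_0x-v\|=\|x-v\|\quad\text{implies}\quad x\in P.\tag{8}$$

Compare the sweeps from $x$ and from $v$. Each step must preserve the distance between them. At step $k$ this means that $|\psi_k(s)-\psi_k(s')|=|s-s'|$, where $s$ and $s'$ are the two inner products with $a_k$. The number $s'=\langle a_k,Q_{k-1}v\rangle$ is interior to $J_k$, which is a maximal interval of constant slope of $\psi_k$. Equality therefore forces $s\in J_k$, and (8) follows by induction on $k$.

Let $x$ be a cluster point of $x_n=T_0^nx_0$. Since $\|x_n-v\|$ is nonincreasing, $\|T_0^jx-v\|$ is the same for all $j\ge0$. By (8), $x\in M$. Hence $y_n=Q^{-n}x_n$ satisfies $d(y_n,M)=d(x_n,M)\to0$. For $z\in M$,

$$\|y_{n+1}-z\|=\|T_0x_n-T_0Q^nz\|\le\|y_n-z\|.$$

Taking for $z$ a cluster point of $(y_n)$ proves (6).

If ART3 stops, then $y$ is its output. Conversely, if $y\in L(0)$, then $Qy=y$ and $x_n\to y$. Near $y$, every move is a reflection in a hyperplane through $y$. As in the proof of [1, Theorem 3], $\|x_n-y\|$ is then eventually constant, and so it is eventually zero. $\square$

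The core can be smaller than $E$. In the plane, take $a_1=-a_3=(1,0)$ and $a_2=-a_4=(1,1)/\sqrt2$, with all lower bounds zero. Then $E=\{1,2,3,4\}$. The solution $v=(-1,0)$, $\mu=(2,0,2,0)$ of (5) has $m_2,m_4>0$, so $F=\{1,3\}$.

## 4. The limit law for ART3

For $k\in F$, let $\lambda_k(x)=-2\langle a_k,Q_{k-1}x\rangle$. Then

$$Qx-x=\sum_{k\in F}\lambda_k(x)a_k.\tag{9}$$

For $x\in P$, the number $\lambda_k(x)$ is the length of step $k$ in the sweep from $x$ at $\varepsilon=0$. Define the vector $g$ by

$$Qg=g,\qquad\langle g,z\rangle=\sum_{k\in F}\underline c_k\lambda_k(z)\quad\text{whenever }Qz=z.\tag{10}$$

For $\sigma=\pm1$, let $w_\sigma:[0,\infty)\to M$ be the Lipschitz curve that starts at the point $y$ of (6) and satisfies

$$\langle\dot w_\sigma(t)+\sigma g,\ z-w_\sigma(t)\rangle\ge0\qquad\text{for all }z\in M\text{ and almost all }t.\tag{11}$$

Such a curve exists and is unique by [14, Theorem 3.1], because $\sigma g$ plus the normal cone of $M$ is a maximal monotone operator. It is the projected gradient flow of $\sigma\langle g,\cdot\rangle$: it has velocity $-\sigma g$ in the interior of $M$, and it slides along the boundary when it is blocked. Taking $z=w_\sigma(t\pm s)$ in (11) and letting $s\downarrow0$ gives, almost everywhere,

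$$\|\dot w_\sigma\|^2=-\sigma\langle g,\dot w_\sigma\rangle,\qquad\|\dot w_\sigma\|\le\|g\|.\tag{12}$$

**Theorem 3.** *For every system (1) with a threshold at $\varepsilon=0$ and every $x_0$, the following hold.*

(i) *Fix $t>0$ and let $n=\lfloor t/|\varepsilon|\rfloor$. As $\varepsilon\to0$ with sign $\sigma$,*
$$\|x_n-Q^nw_\sigma(t)\|\to0.$$

(ii) *The time $\tau=\inf\{t\ge0\mid w_+(t)\in L(0)\}$ is finite, and*
$$\lim_{\varepsilon\downarrow0}\varepsilon N(\varepsilon)=\tau.$$
*If ART3 stops for $\varepsilon=0$, then $N(\varepsilon)$ stays bounded as $\varepsilon\downarrow0$. Otherwise $\tau>0$.*

(iii) *As $\varepsilon\downarrow0$, the total length of the moves with $k\notin F$ stays bounded. If $\tau>0$, the total length of the moves with $k\in F$ is at least a positive constant times $1/\varepsilon$.*

(iv) *The number $\Gamma=\max_{z\in M}\langle g,z\rangle$ is positive, and*
$$\lim_{\varepsilon\uparrow0}\ \limsup_{n\to\infty}|\langle g,x_n\rangle-\Gamma|=0,\qquad\liminf_{\varepsilon\uparrow0}\ \liminf_{n\to\infty}d(x_n,L(0))\ge\Gamma/\|g\|.$$

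For $\varepsilon<0$, the points of $L(0)$ violate the constraints by only $O(|\varepsilon|)$. By (iv) and Hoffman's bound, the largest violation at $x_n$ nevertheless ends up above a positive constant that does not depend on $\varepsilon$. This happens even if $x_0\in L(0)$.

The proof needs some preparation. The first lemma says that, away from the boundary of $P$, a sweep is a screw motion.

**Lemma 4.** *There are a vector $h$ and a constant $C_1$ such that, if $B(z,C_1|\varepsilon|)\subseteq P$, then the sweep from $z+\varepsilon h$ makes no move with $k\notin F$, and*

$$T_\varepsilon(z+\varepsilon h)=Qz-\varepsilon g+\varepsilon h.$$

**Proof.** For $k\in F$, the reflection in the lower hyperplane of $L_k(\varepsilon)$ is $x\mapsto R_kx-2\varepsilon\underline c_ka_k$. The composition of these maps is $x\mapsto Qx+\varepsilon b$, where $b=-2\sum_{k\in F}\underline c_kQQ_k^{-1}a_k$. If $Qu=u$, then

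$$\langle b,u\rangle=-2\sum_{k\in F}\underline c_k\langle a_k,Q_ku\rangle=-\langle g,u\rangle.$$

So $b+g$ is orthogonal to the fixed space of $Q$, and $b+g=h-Qh$ for some $h$. The composition therefore maps $z+\varepsilon h$ to $Qz-\varepsilon g+\varepsilon h$.

Its intermediate points are within $C|\varepsilon|$ of the $Q_kz$. The breakpoints of $\psi_k$ are within $C|\varepsilon|$ of their positions for $\varepsilon=0$. By hypothesis, $\langle a_k,Q_{k-1}z\rangle$ is at least $C_1|\varepsilon|$ from the ends of $J_k$. If $C_1$ is large enough, the sweep thus performs exactly these reflections. $\square$

Since $0\in L(0)$, convexity provides a vector $e$ and a number $\gamma>0$ such that

$$B(\varepsilon e,\gamma\varepsilon)\subseteq L(\varepsilon)\qquad\text{for all small }\varepsilon>0.\tag{13}$$

**Lemma 5.** *The function $\langle g,\cdot\rangle$ vanishes on $L(0)$, and there is an $\alpha>0$ such that $\langle g,z\rangle\ge\alpha\,d(z,L(0))$ for all $z\in M$.*

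**Proof.** The points of $L(0)$ are fixed by $Q$, and all the $\lambda_k$ vanish on them. So the first claim follows from (10).

Let $z\in M$, and let $\bar z=\int_GOz\,dO$ be its average under the normalized Haar measure. Then $\bar z\in M$, $Q\bar z=\bar z$ and $\langle g,z\rangle=\langle g,\bar z\rangle$. By (13), $\underline c_k\ge\gamma-\langle a_k,e\rangle$ for $k\in F$. By (9), $\sum_k\lambda_k(\bar z)a_k=0$. Since the $\lambda_k$ are nonnegative on $M$,

$$\langle g,z\rangle\ge\gamma\sum_{k\in F}\lambda_k(\bar z)=\gamma\int_G\sum_{k\in F}|\lambda_k(Oz)|\,dO.$$

The integral defines a seminorm on $\mathbb R^I$. By continuity of the integrand, $\sum_k|\lambda_k|$ vanishes wherever this seminorm does. As the dimension is finite, the seminorm is at least a positive multiple of $\sum_k|\lambda_k|$. For $z\in M$, the sum $\sum_k|\lambda_k(z)|$ is the length of the sweep from $z$, so (4) completes the proof. $\square$

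The flow does not describe the last part of a run, for which a crude estimate suffices. Call a finite sequence of steps an *$S$-block* if the set of its indices is $S$.

**Lemma 6.** *Let $B(z,r)\subseteq L_S(\varepsilon)$ with $r>0$, let $\kappa\ge1$, and put $n_0=\lfloor36H\kappa^2\rfloor+1$. Any succession of $S$-blocks that starts in $B(z,\kappa r)$ is in $L_S(\varepsilon)$ after $(2K+1)n_0$ blocks.*

**Proof.** We may continue the succession indefinitely. By (2), it stays in $B(z,\kappa r)$ and has finite length. By (4), its limit $x^*$ is in $L_S(\varepsilon)$.

Let $x$ be the start of a block, with $\rho=\|x-x^*\|>0$. Put $\theta=\rho/(2\kappa r)\le1$. The ball with center $x^*+\theta(z-x^*)$ and radius $\theta r$ lies in $L_S(\varepsilon)$, and its center is within $3\rho/2$ of $x$. By (2), the entire remaining length is at most $3\kappa\rho$.

Distances to points of $L_S(\varepsilon)$ never increase, so every iterate $x'$ satisfies $\|x'-x^*\|\le2d(x',L_S(\varepsilon))$. By (4), a block that starts at $x'$ has length at least $\|x'-x^*\|/(2H)$. Hence, $n_0$ blocks after $x$, the distance to $x^*$ is at most

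$$6H\kappa\rho/n_0<\rho/(6\kappa).\tag{14}$$

In particular, after the first $n_0$ blocks this distance is below $r/3$. All later moves are reflections, because a projection has length greater than $\omega_k\ge2r$.

Now take $x$ in this later part. By (3), a reflection of length $\ell$ in a hyperplane at distance $s$ from $x^*$ lowers the squared distance to $x^*$ by exactly $2\ell s$. These decreases add up to $\rho^2$, while the lengths add up to at most $3\kappa\rho$. So some hyperplane that is still to be used has $s\ge\rho/(6\kappa)$. By (14), it is never used again after $n_0$ more blocks. There are at most $2K$ hyperplanes, and the lemma follows. $\square$

For $\varepsilon>0$, let $Z_S=\{z\mid B(z,\gamma\varepsilon)\subseteq L_S(\varepsilon)\}$. This is an intersection of slabs, and it is nonempty by (13). In the situation of (4), Hoffman's bound also gives

$$d(x,Z_S)\le H(\Lambda+\gamma\varepsilon).\tag{15}$$

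**Corollary 7.** *Let $\varepsilon>0$ and $S=\{1,\dots,K\}$. A succession of $S$-blocks that starts at distance $\delta$ from $L(0)$ reaches $L(\varepsilon)$ within $C(1+\delta/\varepsilon)$ blocks, where $C$ depends only on the system.*

**Proof.** Let $D$ be the distance to $Z_S$ at the start of a block. Initially $D\le\delta+C\varepsilon$, by Hoffman's bound. If $D\ge2H\gamma\varepsilon$, then the block has length at least $D/(2H)$, by (15). By (2), it lowers $D^2$ by at least $\gamma\varepsilon D/H$, and hence $D$ by at least $\gamma\varepsilon/(2H)$. Once $D<2H\gamma\varepsilon$, Lemma 6 applies with $r=\gamma\varepsilon$ and $\kappa=2H$. $\square$

**Proof of Theorem 3.** (i) Fix $\eta>0$. The constants $C$ below do not depend on $\eta$. Put

$$d_n=d(x_n,M),\qquad y_n=Q^{-n}(x_n-\varepsilon h),\qquad w_n=w_\sigma(n|\varepsilon|).$$

The continuous functions $x\mapsto d(T_0^qx,M)$ are nonincreasing in $q$, because $T_0M=M$. They tend to zero by Theorem 2. By Dini's theorem, they do so uniformly on a ball that contains all the $x_n$ for all small $\varepsilon$. Choose $q$ so that the function is at most $\eta$ on this ball and $\|Q^{-q}T_0^qx_0-y\|\le\eta$.

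By Lemma 1, $T_\varepsilon^q$ and $T_0^q$ differ by at most $Cq|\varepsilon|$. So for all sufficiently small $|\varepsilon|\le\eta$ and all $n\ge q$, we have $d_n\le2\eta$. Also $\|T_0x_n-Qx_n\|\le2d_n$, since $T_0=Q$ on $M$. It follows that

$$d(y_n,M)\le C\eta,\qquad\|y_{n+1}-y_n\|\le C\eta\qquad(n\ge q).\tag{16}$$

Let $z\in M$ and $z'=z+(C_1|\varepsilon|/\beta)(v-z)$. By convexity, $B(z',C_1|\varepsilon|)\subseteq M$. So Lemma 4 applies to every $Q^nz'$, and the nonexpansiveness of $T_\varepsilon$ gives

$$\|y_{n+1}-z'+\varepsilon g\|\le\|y_n-z'\|.$$

Square this inequality and replace $z'$ by $z$. The difference of the squared distances changes by $2\langle y_{n+1}-y_n,z'-z\rangle$, which is $O(\eta|\varepsilon|)$ by (16). Thus, for $n\ge q$ and $z\in M$,

$$\|y_{n+1}-z\|^2-\|y_n-z\|^2\le-2\varepsilon\langle g,y_{n+1}-z\rangle+C\eta|\varepsilon|.\tag{17}$$

For any $u\in\mathbb R^I$, apply (11) with the point of $M$ nearest to $u$. Together with (12), this gives

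$$\frac12\frac{d}{dt}\|w_\sigma-u\|^2\le\sigma\langle g,u-w_\sigma\rangle+2\|g\|\,d(u,M).$$

Take $u=y_{n+1}$ and integrate from $n|\varepsilon|$ to $(n+1)|\varepsilon|$:

$$\|y_{n+1}-w_{n+1}\|^2-\|y_{n+1}-w_n\|^2\le2\varepsilon\langle g,y_{n+1}-w_n\rangle+C\eta|\varepsilon|.\tag{18}$$

When (17) with $z=w_n$ is added to (18), the terms with $g$ cancel, leaving

$$\|y_{n+1}-w_{n+1}\|^2\le\|y_n-w_n\|^2+C\eta|\varepsilon|.$$

As $\varepsilon\to0$, we have $y_q\to Q^{-q}T_0^qx_0$ and $w_q\to y$. Summing up to $n=\lfloor t/|\varepsilon|\rfloor$ therefore gives $\limsup\|y_n-w_n\|^2\le\eta^2+Ct\eta$. Since $\eta$ is arbitrary, (i) follows.

(ii) Let $\delta(t)=d(w_+(t),L(0))$. Use (11) with the point of $L(0)$ nearest to $w_+(t)$. By Lemma 5,

$$\frac12\frac{d}{dt}\delta^2\le-\langle g,w_+\rangle\le-\alpha\delta.$$

So $\delta$ reaches zero and stays there. With (12) we obtain

$$d(y,L(0))/\|g\|\le\tau\le d(y,L(0))/\alpha.\tag{19}$$

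Since $Q$ fixes the points of $L(0)$, part (i) shows that $d(x_n,L(0))\to\delta(t)$ for $n=\lfloor t/\varepsilon\rfloor$. If $0<t<\tau$, then $\delta(t)>0$, and so $x_n\notin L(\varepsilon)$ for small $\varepsilon$. If $t>\tau$, then $\delta(t)=0$, and by Corollary 7 only $o(1/\varepsilon)$ further sweeps are made. Hence $\varepsilon N(\varepsilon)\to\tau$.

If ART3 stops after $q$ sweeps for $\varepsilon=0$, then $d(x_q,L(0))=O(\varepsilon)$, and Corollary 7 bounds $N(\varepsilon)$. Otherwise $\tau>0$, by Theorem 2 and (19).

(iii) Let $u=v+\varepsilon h$. By Lemma 4, $T_\varepsilon u=u-\varepsilon g$. At each step $k\notin F$ of the sweep from $u$, the ball of radius $\beta/2$ around the current point lies in $L_k(\varepsilon)$. Compare this sweep with the one from $x_n$, using (2) for $k\notin F$ and nonexpansiveness for $k\in F$. If $\Lambda_n'$ is the length of the moves with $k\notin F$ in the sweep from $x_n$, we get

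$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\beta\Lambda_n'+C\varepsilon.$$

Summing over the $O(1/\varepsilon)$ sweeps proves the first claim.

If $\tau>0$, then $d(x_n,L(\varepsilon))$ is bounded away from zero at $n=\lfloor\tau/(2\varepsilon)\rfloor$, and hence at all earlier $n$. By (4), so are the lengths of all these sweeps. This proves the second claim.

(iv) Since $M$ has interior points, $M\ne L(0)$, and Lemma 5 gives $\Gamma>0$. Use (11) with a point $z\in M$ such that $\langle g,z\rangle=\Gamma$:

$$\frac12\frac{d}{dt}\|w_--z\|^2\le-(\Gamma-\langle g,w_-\rangle).$$

By (12), $\langle g,w_-\rangle$ is nondecreasing. Hence, for every starting point,

$$0\le\Gamma-\langle g,w_-(t)\rangle\le(\operatorname{diam}M)^2/(2t).\tag{20}$$

Suppose that the first limit in (iv) fails. Then there are $\eta>0$, $\varepsilon_i\uparrow0$ and $n_i$ such that $n_i|\varepsilon_i|\to\infty$ and $|\langle g,T_{\varepsilon_i}^{n_i}x_0\rangle-\Gamma|\ge\eta$. Choose $t$ so that the right side of (20) is below $\eta$, and put $j_i=\lfloor t/|\varepsilon_i|\rfloor$. Along a subsequence, the points $T_{\varepsilon_i}^{n_i-j_i}x_0$ converge to some $x'$. By nonexpansiveness,

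$$\|T_{\varepsilon_i}^{n_i}x_0-T_{\varepsilon_i}^{j_i}x'\|\to0.$$

Since $Qg=g$, part (i) with the starting point $x'$ now contradicts (20). The last inequality in (iv) follows because $\langle g,\cdot\rangle$ vanishes on $L(0)$. $\square$

## 5. Comparison of ART3 and ART3+

### 5.1. The order of the running time

Call the threshold *simple* if every proper subfamily of $(a_k)_{k\in E}$ is linearly independent.

**Theorem 8.** *Let $\varepsilon\downarrow0$.*

(i) *Every relative interior point of $L(0)$ has a neighborhood with the following property. If $x_0$ lies in it but not in the affine hull of $L(0)$, then any sequence of steps from $x_0$ to $L(\varepsilon)$ has at least a positive constant times $1/\varepsilon$ moves.*

(ii) *If the threshold is simple, then ART3+ makes $O(1/\varepsilon)$ tests from any fixed $x_0$.*

For the starting points in (i), therefore, no rule for skipping or reordering constraints gains an unbounded factor over ART3 as $\varepsilon\downarrow0$.

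**Proof.** (i) Take the given point as the origin. By (2) and (13), all iterates have norm at most $\|x_0\|+2\varepsilon\|e\|$. If $x_0$ is small, every move is thus of the form $x\mapsto R_kx-2\varepsilon\underline c_ka_k$ with $k\in E$. Since $R_k$ preserves the distance to the affine hull of $L(0)$, a move changes that distance by $O(\varepsilon)$. The distance starts at a positive constant and ends at $O(\varepsilon)$.

(ii) Each round uses every index, so there are $O(1/\varepsilon)$ rounds by Corollary 7. Call the passes of a round that start with the same list $S$ a *stretch*. These passes are $S$-blocks, and a pass that starts in $L_S(\varepsilon)$ ends its stretch. A round has at most $K$ stretches, so there are $O(1/\varepsilon)$ stretches in all.

Suppose that $E\not\subseteq S$. The $a_k$ with $k\in E\cap S$ are independent, so some point near the origin is interior to $L_S(0)$. Hence $L_S(\varepsilon)$ contains a fixed ball. The iterates are bounded, so the stretch has $O(1)$ passes by Lemma 6.

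It remains to count the passes with $E\subseteq S$. In any pass, let $\Lambda$ and $\Lambda'$ be the lengths of the moves with $k\in E$ and with $k\notin E$. For $k\notin E$, the slab $L_k(\varepsilon)$ contains a ball of fixed radius around $\varepsilon e$. By (2), the sum of $\Lambda'$ over the whole run is $O(1)$. Thus $O(1/\varepsilon)$ passes have $\Lambda'>\varepsilon$.

Let $D$ be the distance to $Z_E$ at the start of a pass. No pass increases it by more than $\Lambda'$. Consider a pass with $E\subseteq S$ and $\Lambda'\le\varepsilon\le\Lambda$. During this pass, the distance to the initially nearest point of $Z_E$ stays at most $D+\Lambda'$. By (2), the distance to $Z_E$ after the pass is therefore at most

$$D+\Lambda'-\frac{\gamma\varepsilon\Lambda}{D+\Lambda'}\le D+\Lambda'-\frac{\gamma\varepsilon}{H(2+\gamma)+1},$$

where the inequality uses (15). Summing over the run shows that there are $O(1/\varepsilon)$ such passes.

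Every remaining pass has length at most $2\varepsilon$. By (15), it starts within $H(2+\gamma)\varepsilon$ of $Z_S$. By Lemma 6, it is one of the last $O(1)$ passes of its stretch. Since a pass makes at most $K$ tests, (ii) follows. $\square$

### 5.2. An example with exact constants

Let $K\ge3$, and let $a_1,a_2,a_3$ be unit vectors in the plane with sum zero. The first three constraints are

$$-\varepsilon/3\le\langle a_k,x\rangle\le10.$$

The others are $-10\le\langle a_k,x\rangle\le10$, with arbitrary unit normals. For $0\le\theta\le1$, define $x_0$ by $\langle a_1,x_0\rangle=-1$ and $\langle a_3,x_0\rangle=\theta$.

**Proposition 9.** *As $\varepsilon\downarrow0$, the numbers of tests made by ART3 and by ART3+ are, respectively,*

$$\frac{2K(2-\theta)}{3\varepsilon}+O(1)\qquad\text{and}\qquad\frac{2(3+2K(1-\theta))}{3\varepsilon}+O(1).$$

*Their limiting ratio takes every value from $2K/(2K+3)$, at $\theta=0$, to $K/3$, at $\theta=1$.*

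**Proof.** Since $0\in L(\varepsilon)$, all iterates have norm at most $\|x_0\|<2$. So the only moves are reflections in the first three lower hyperplanes.

Put $u_k=-\langle a_k,x\rangle/\varepsilon-1/3$ for $k=1,2,3$. Constraint $k$ is violated exactly when $u_k>0$. Its move adds $u_k$ to the other two coordinates and changes the sign of $u_k$. (Up to sign, this is the numbers game of Mozes [16] on a triangle.) Write $u=(\xi,\zeta-\xi,-1-\zeta)$. Initially $\xi=1/\varepsilon-1/3$ and $\zeta=\theta/\varepsilon-2/3$.

If $\xi>1$ and $\zeta>0$ at the start of a pass, the moves $1,2,3$ are made, and $(\xi,\zeta)$ becomes $(\zeta-1,\xi-2)$. Two such passes subtract 3 from both numbers. This first phase lasts $2\theta/(3\varepsilon)+O(1)$ passes. Each costs ART3 $K$ tests, and each but the first costs ART3+ three.

For $\theta=1$, the first phase ends with $u=O(1)$. For $\theta<1$, it ends with one of $\xi,\zeta$ equal to $(1-\theta)/\varepsilon+O(1)$, in one of the following cases. The two algorithms make the same moves, which are shown on the arrows.

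(a) If $-1\le\zeta\le0$ and $\xi\ge3$, then
$$u\xrightarrow{1}(-\xi,\zeta,\xi-1-\zeta)\xrightarrow{3}(-1-\zeta,\xi-1,1+\zeta-\xi)\xrightarrow{2}(\xi-2-\zeta,1-\xi,\zeta).$$

(b) If $-1<\xi\le0$ and $\zeta\ge3$, then
$$u\xrightarrow{2}(\zeta,\xi-\zeta,-1-\xi).$$

(c) If $0<\xi\le1$ and $\zeta\ge5$, then
$$u\xrightarrow{1,2}(\zeta-\xi,-\zeta,\xi-1)\xrightarrow{1}(\xi-\zeta,-\xi,\zeta-1)\xrightarrow{3}(\xi-1,\zeta-1-\xi,1-\zeta).$$

In each case, ART3 starts a new sweep and ART3+ a new round at the last point shown. Case (c) leads to (b), and (b) leads to (a). Case (a) replaces $(\xi,\zeta)$ by $(\xi-2-\zeta,-1-\zeta)$, so two repetitions restore $\zeta$ and subtract 3 from $\xi$. Hence (a) is repeated $2(1-\theta)/(3\varepsilon)+O(1)$ times, after which $u=O(1)$.

A repetition takes ART3 two sweeps, that is, $2K$ tests. Except possibly the first time, ART3+ goes through the full list, the list $(1,3)$, the full list and the list $(2)$, which makes $2K+3$ tests.

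Once $u=O(1)$, Lemma 6 with the ball $B(0,\varepsilon/3)$ bounds the number of remaining sweeps or rounds, and the number of passes in each stretch. Adding the costs of the two phases gives the result. $\square$

The two phases are those of the flow (11). Near the origin, $M$ is the sector $\langle a_1,x\rangle\le0\le\langle a_3,x\rangle$. While the flow is in its interior, ART3+ tests only the core. Once the flow slides along an edge, core constraints are repeatedly found satisfied and deleted, and ART3+ keeps returning to the full list. For fixed $\theta<1$, the limiting speed-up is below $(2-\theta)/(2-2\theta)$, however large $K$ is.

### 5.3. The published timings

Theorem 3 suggests fitting a constant plus a multiple of $1/(\bar p-p^*)$ to the times in [1, Table 2], where $\bar p$ is the dose bound. Fitting the last three rows gives the following.

| Algorithm | Fitted $p^*$ | Predicted time at $\bar p=4.5$ (s) | Reported time (s) |
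|---|---|---|---|
| ART3 | 4.183 | 2.99 | 3.05 |
| ART3+ | 4.187 | 1.70 | 1.80 |

The two fits point to nearly the same threshold. With four measurements for each algorithm, this is only a check of consistency.

## 6. Conclusions

Near the threshold of a fixed system, ART3 follows a fixed product of reflections combined with a slow projected gradient flow. This gives the leading term of its running time and identifies the constraints that do almost all the work. It also shows that ART3 does not settle near an almost feasible plan when the prescription is slightly infeasible.

For the starting points of Theorem 8(i), the advantage of ART3+ stays bounded as the feasible region collapses, and Proposition 9 shows that there may be no advantage at all. We have not proved a general limit law for ART3+. Its order of steps depends on the iterates, so the comparison argument of Section 4 does not apply to it.

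## References

[1] G.T. Herman, W. Chen, A fast algorithm for solving a linear feasibility problem with application to intensity-modulated radiation therapy, Linear Algebra Appl. 428 (2008) 1207–1217.

[2] G.T. Herman, A relaxation method for reconstructing objects from noisy X-rays, Math. Program. 8 (1975) 1–19.

[3] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393–404.

[4] J.L. Goffin, The relaxation method for solving systems of linear inequalities, Math. Oper. Res. 5 (1980) 388–414.

[5] J. Mandel, Convergence of the cyclical relaxation method for linear inequalities, Math. Program. 30 (1984) 218–228.

[6] J.L. Goffin, On the non-polynomiality of the relaxation method for systems of linear inequalities, Math. Program. 22 (1982) 93–103.

[7] W. Chen, G.T. Herman, Efficient controls for finitely convergent sequential algorithms, ACM Trans. Math. Software 37 (2010), Article 14.

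[8] J.S. Athreya, K. Burdzy, M. Duarte, On pinned billiard balls and foldings, arXiv:1807.08320.

[9] V.I. Kolobov, S. Reich, R. Zalas, Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems, arXiv:1905.05660.

[10] J.-B. Baillon, P.L. Combettes, R. Cominetti, Asymptotic behavior of compositions of under-relaxed nonexpansive operators, arXiv:1304.7078.

[11] S. Kang, H. Yang, Afterimage slow regions in first-order methods for linear conic programming, arXiv:2609.09449.

[12] A.W. Tucker, Dual systems of homogeneous linear relations, in: H.W. Kuhn, A.W. Tucker (Eds.), Linear Inequalities and Related Systems, Princeton University Press, Princeton, 1956, pp. 3–18.

[13] C.M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, J. Funct. Anal. 13 (1973) 97–106.

[14] H. Brezis, Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam, 1973.

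[15] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[16] S. Mozes, Reflection processes on graphs and Weyl groups, J. Combin. Theory Ser. A 53 (1990) 128–142.
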